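# Monotone linearized $\ell_q$ penalty methods have optimal iteration exponent $(3q-1)/(2q-1)$

Claude

*Autonomous unpublished manuscript*

**Abstract:** El Bourkhissi and Necoara proved that the linearized $\ell_q$ penalty method finds an $\epsilon$-first-order solution of a regular equality constrained problem in $\mathcal O(\epsilon^{-2-(q-1)/q})$ iterations. We determine how far this bound can be lowered by changing the regularization and the penalty parameters. For $q\in[1,2]$, we construct $\mathcal C^\infty$ problems with two variables and one constraint that require $\Omega(\epsilon^{-(3q-1)/(2q-1)})$ iterations. The bound applies to methods that take bounded steps, use nondecreasing penalty parameters $\rho_k\ge1$, and decrease the penalty function in proportion to the change of its linearization. It holds even if the method knows the whole problem. For $q\in(1,2]$, a variable metric method with strongly convex subproblems attains this order, given uniform LICQ, a nearly feasible start and $\frac{q-1}{q}$-Hölder Hessians. With Lipschitz Hessians, one second-order correction per trial step gives $\mathcal O(\epsilon^{-3/2})$. Hence the Maratos effect costs a power of $1/\epsilon$ in the global worst case.

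**Keywords:** Nonconvex optimization, equality constraints, linearized $\ell_q$ penalty, lower complexity bounds, Maratos effect.

**Mathematics Subject Classification (2020):** 68Q25, 90C30, 90C55.

## 1. Introduction

Many algorithms for nonlinear equality constraints compute a step from linearized constraints and then judge it by a penalty function. The two operations conflict, because a step along the tangent space leaves a curved feasible set and is penalized for doing so. We measure the cost of this conflict for the penalty $f+\frac\rho q\|F\|_q^q$.

*Related work:* The linearized $\ell_q$ penalty method (qLP) was introduced in [1] for $q\in(1,2]$, extending the quadratic case [2]. Its bound of $\mathcal O(\epsilon^{-2-(q-1)/q})$ iterations suggests taking $q$ close to one. Under regularity conditions, the order $\epsilon^{-2}$ is attained with exact penalties [3] and with smoothed exact penalties [4]. Without constraints, the optimal orders are $\epsilon^{-2}$ for first-order methods and $\epsilon^{-3/2}$ for second-order methods [5]. Paper [6] obtains the lower bound $\epsilon^{-(2+\nu)/(1+\nu)}$ for a class of Newton-type methods under $\nu$-Hölder Hessians. Paper [7] proves an $\epsilon^{-2}$ first-order oracle bound for highly smooth objectives over polytopes.

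Maratos [8] showed that an exact penalty can reject good steps near a solution. Second-order corrections are a classical remedy [9], and a similar device is used for curved valleys in least squares [10]. Dimou and O'Neill [11] use such corrections in a cubic regularization method with complexity $\mathcal O(\epsilon^{-3/2})$. These works leave open whether a good Hessian approximation and a good penalty schedule could reach that order without corrections. To our knowledge, no lower bound above the unconstrained $\epsilon^{-3/2}$ was known for linearized penalty methods allowed to use Hessians.

*Contributions:* Our results are the following.

(i) For $q\in[1,2]$, every *admissible* method needs $\Omega(\epsilon^{-(3q-1)/(2q-1)})$ iterations on a family of smooth planar problems (Theorem 2). Admissibility (Definition 1) requires bounded steps, nondecreasing $\rho_k\ge1$ and a model-based descent condition. It covers qLP, arbitrary positive semidefinite regularization matrices, and trust-region or cubic models with exact Hessians. For the exact penalty $q=1$ the bound is $\epsilon^{-2}$, so higher derivatives cannot improve the order of [3] within this class.

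(ii) For $q\in(1,2]$, an admissible method attains the lower bound under Assumption 1 with $\frac{q-1}q$-Hölder Hessians (Theorem 1). The optimal exponent therefore *decreases* with $q$, down to $5/3$ for the quadratic penalty. This reverses the ranking suggested by [1].

(iii) Under the same assumption with Lipschitz Hessians, adding a correction gives $\mathcal O(\epsilon^{-3/2})$. With Lipschitz gradients only, qLP itself needs $\mathcal O(\epsilon^{-2})$ iterations when its regularization is found by backtracking from one. These two orders are known for other algorithms. Here they locate the source of each loss.

The exponent has a simple heuristic explanation. On a feasible curve along which $f$ has slope $\epsilon$, a tangent step of length $\ell$ gains $\epsilon\ell$ and pays $\rho\ell^{2q}$. With $\rho=\epsilon^{1-q}$ this forces $\ell\lesssim\epsilon^{q/(2q-1)}$, and the curve can have length $1/\epsilon$. The main work in the proof is to exclude methods that keep $\rho$ small, stay away from the curve, or raise $\rho$ at well-chosen moments.

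Section 2 gives the setting and Section 3 the algorithm. Section 4 proves the upper and lower bounds. The lemmas are proved in the Appendix.

## 2. Problem formulation and preliminaries

We study
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad F(x)=0,\tag{1}$$
where $F=(f_1,\dots,f_m)^T$ has Jacobian $J_F$. We call $x$ an *$\epsilon$-first-order solution* if $\|F(x)\|\le\epsilon$ and $\|\nabla f(x)+J_F(x)^T\lambda\|\le\epsilon$ for some $\lambda$. With $h_\rho(v)=\frac\rho q\|v\|_q^q$, the penalty function and its linearization are
$$\mathcal P_\rho(x)=f(x)+h_\rho(F(x)),\qquad \bar{\mathcal P}_\rho(x+s;x)=f(x)+\langle\nabla f(x),s\rangle+h_\rho\big(F(x)+J_F(x)s\big).$$
For a step $s$ taken from $x$, let $s^\parallel$ be its orthogonal projection on $\ker J_F(x)$, and let $s^\perp=s-s^\parallel$.

The upper bounds use the following assumption, which has a parameter $\nu\in[0,1]$.

**Assumption 1.** The iterates lie in a set $\mathcal S$, and there is $M\ge1$, independent of $\epsilon$, such that:

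(i) $\mathcal P_\rho(x_0)-\inf f\le M$, and $J_F$ has full row rank with $\sigma_{\min}(J_F)\ge1/M$ on $\mathcal S$ (uniform LICQ).

(ii) On each ball of radius $2$ centered in $\mathcal S$, the maps $\nabla f$ and $J_F$ are bounded by $M$ and $M$-Lipschitz.

(iii) If $\nu>0$, the Hessians of $f,f_1,\dots,f_m$ exist on these balls and are $\nu$-Hölder with constant $M$.

As in [1], condition (i) requires a nearly feasible start. If the assumption holds for some $\nu$, it holds for every smaller one, up to the value of $M$.

We now define the methods to which the lower bound applies. Given points $x_k$ and penalty parameters $\rho_k$, put $s_k=x_{k+1}-x_k$ and
$$\operatorname{dec}_k=\mathcal P_{\rho_k}(x_k)-\mathcal P_{\rho_k}(x_{k+1}),\qquad \chi_k(\theta)=\bar{\mathcal P}_{\rho_k}(x_k+\theta s_k;x_k)-\mathcal P_{\rho_k}(x_k).$$
The function $\chi_k$ is convex and $\chi_k(0)=0$.

**Definition 1.** Let $R,\Lambda\ge1$. The sequence $(x_k,\rho_k)$ is *$(R,\Lambda)$-admissible* if $1\le\rho_0\le\rho_1\le\cdots$ and, for every $k$, we have $\|s_k\|\le R$, $\operatorname{dec}_k\ge0$ and
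$$\max_{0\le\theta\le1}|\chi_k(\theta)|\le\Lambda\big(\operatorname{dec}_k+\|s_k\|\,\|s_k^\perp\|\big).\tag{2}$$

The definition does not restrict the information used to choose $s_k$ and $\rho_k$. The last term in (2) makes room for indefinite Hessians. The usual acceptance rules imply (2).

**Lemma 1.** *Let $q\in[1,2]$ and $\eta\in(0,1]$. In each of the following cases, $\operatorname{dec}_k\ge0$ and (2) holds.*

*(a) The step $s_k$ minimizes*
$$\mathcal M(s)=\bar{\mathcal P}_{\rho_k}(x_k+s;x_k)+\tfrac12\langle Bs,s\rangle+\tfrac\varsigma3\|s\|^3,\qquad B=B^T,\quad\varsigma\ge0,$$
*over $\mathbb R^n$ or over a Euclidean ball centered at zero, and $\operatorname{dec}_k\ge\eta(\mathcal M(0)-\mathcal M(s_k))$. One can take $\Lambda=2/\eta$ if $B\succeq0$, whatever its norm, and $\Lambda=2\max\{1/\eta,\|B\|\}$ otherwise.*

*(b) The step satisfies $\chi_k(1)\le0$ and the Armijo condition $\operatorname{dec}_k\ge\eta|\chi_k'(0^+)|$. One can take $\Lambda=1/\eta$.*

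*Proof.* See Appendix.

The qLP method of [1] is case (a) with $B=\beta I$, $\beta\ge1$, $\varsigma=0$ and $\eta=1$. For fixed $\rho$, its steps satisfy $\|s_k\|^2\le2(\mathcal P_\rho(x_0)-\inf f)$, so it is admissible.

## 3. A variable metric linearized $\ell_q$ penalty method

Let $q\in(1,2]$. In this section and in Section 4.1, $C$ denotes constants that depend only on $q,\nu,m,M$.

At the current point $x$, write $J=J_F(x)$ and $J^+=J^T(JJ^T)^{-1}$. Let $\Pi=I-J^+J$ be the projector on $\ker J$. Define the least-squares multiplier and the corresponding Lagrangian by
$$y=-(J^+)^T\nabla f(x),\qquad\mathcal L=f+\langle y,F\rangle,$$
so that $\nabla\mathcal L(x)=\Pi\nabla f(x)$. Set $H=\nabla^2\mathcal L(x)$ if $\nu>0$, and $H=0$ if $\nu=0$. Assumption 1 gives $\|y\|,\|H\|,\|J^+\|\le C$ and
$$\|\nabla\mathcal L(x+d)-\Pi\nabla f(x)-Hd\|\le C\|d\|^{1+\nu}\qquad\forall\,\|d\|\le2.\tag{3}$$

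Let $Q$ be the spectral projector of $\Pi H\Pi$ for its negative eigenvalues, and let $A=\Pi H\Pi(I-Q)\succeq0$. For $\beta>0$, define
$$B_\beta=A+\beta I+\alpha(I-\Pi),\qquad\alpha=4\|H\|^2/\beta,$$
$$\mathcal M_\beta(s)=\bar{\mathcal P}_\rho(x+s;x)+\tfrac12\langle B_\beta s,s\rangle.$$
This model is strongly convex and differentiable. Denote its minimizer by $s(\beta)$ and its decrease by $\Psi(\beta)=\mathcal M_\beta(0)-\mathcal M_\beta(s(\beta))$.

**Algorithm 1.** Given $x_0$, $\nu$ and $\epsilon\in(0,1)$, set $\rho=\epsilon^{1-q}$, $\ell=\epsilon^{1/(1+\nu)}$ and $\underline\beta=\ell^\nu$. For $k=0,1,\dots$, with $x=x_k$:

1. If $\Psi(\underline\beta)\le\epsilon\ell$, return $\hat x=x+(I-Q)s(\underline\beta)$.
2. For $\beta=\underline\beta,2\underline\beta,4\underline\beta,\dots$, compute $s=s(\beta)$ and a vector $w$, until
$$\|s\|\le1\quad\text{and}\quad\mathcal P_\rho(x+s+w)\le\mathcal M_\beta(s).\tag{4}$$
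The *basic* version uses $w=0$. The *corrected* version uses $w=-J^+\big(F(x+s)-F(x)-Js\big)$.
3. Set $x_{k+1}=x+s+w$.

By Lemma 1, the basic version is $(1,2)$-admissible. For $\nu=0$ we have $B_\beta=\beta I$, and the basic version is qLP with backtracking. The safeguard $\|s\|\le1$ serves only to ensure admissibility, and Theorem 1 also holds without it.

For $s=s(\beta)$ and $\lambda=\nabla h_\rho(F(x)+Js)$, optimality reads $\nabla f(x)+J^T\lambda+B_\beta s=0$. Projecting this equation by $\Pi$ and $I-\Pi$, and using strong convexity, we get
$$\Pi\nabla f(x)+As+\beta s^\parallel=0,\qquad\|\lambda-y\|\le C(\beta+\alpha)\|s^\perp\|,\qquad\Psi(\beta)\ge\tfrac12\langle B_\beta s,s\rangle.\tag{5}$$

**Lemma 2.** *Let Assumption 1 hold. Suppose that $\nu\le(q-1)/q$ or that the corrected version is used. There are $\bar C\ge1$ and $\epsilon_0>0$, depending only on $q,\nu,m,M$, such that (4) holds whenever $\epsilon\le\epsilon_0$, $\beta\ge\bar C\underline\beta$ and $\|s(\beta)\|\le\ell$.*

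*Proof.* See Appendix.

## 4. Complexity analysis

### 4.1. Upper bounds

**Theorem 1.** *Let $q\in(1,2]$ and let Assumption 1 hold. Suppose that $\nu\le(q-1)/q$ or that the corrected version is used. For $\epsilon\le\epsilon_0$, Algorithm 1 returns a $C\epsilon$-first-order solution after solving at most $C\epsilon^{-(2+\nu)/(1+\nu)}$ subproblems. In particular, the bound is:*

- *$\mathcal O(\epsilon^{-2})$ for the basic version with $\nu=0$;*
- *$\mathcal O(\epsilon^{-(3q-1)/(2q-1)})$ for the basic version with $\nu=(q-1)/q$;*
- *$\mathcal O(\epsilon^{-3/2})$ for the corrected version with $\nu=1$.*

*Proof.* Convexity of $\bar{\mathcal P}_\rho(\cdot;x)$ gives $\beta\|s(\beta)\|\le\|\nabla\mathcal P_\rho(x)\|$, so Step 2 terminates by Lemma 2. Since $B_{2\beta}\preceq2B_\beta$, evaluating $\mathcal M_{2\beta}$ at $s(\beta)/2$ shows that $\Psi(2\beta)\ge\Psi(\beta)/2$.

Suppose that Step 2 accepts $\beta=2^i\underline\beta$. Then $\mathcal P_\rho$ decreases by at least $\Psi(\beta)$. If $2^i<2\bar C$, then $\Psi(\beta)\ge2^{-i}\Psi(\underline\beta)>\epsilon\ell/(2\bar C)$. Otherwise $\beta/2\ge\bar C\underline\beta$ was rejected, so $\|s(\beta/2)\|>\ell$. In that case (5) and $\underline\beta\ell=\epsilon$ give
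$$\Psi(\beta)\ge\tfrac12\Psi(\beta/2)\ge\tfrac18\beta\ell^2=2^{i-3}\epsilon\ell.$$
In both cases the $i+1$ subproblems produce a decrease of at least $(i+1)\epsilon\ell/C$. The total decrease is at most $M$, so at most $C/(\epsilon\ell)$ subproblems are solved.

At termination, let $\beta=\underline\beta$ and $s=s(\beta)$. By (5), $\beta\|s\|^2+\alpha\|s^\perp\|^2\le2\beta\ell^2$. Hence
$$\|s\|\le2\ell,\qquad\|H\|\|s^\perp\|\le\epsilon,\qquad\alpha\|s^\perp\|\le4\|H\|\ell,$$
and (5) yields $\|\lambda\|\le C$. Therefore $\|F(x)+Js\|\le(\|\lambda\|/\rho)^{1/(q-1)}\le C\epsilon$. The step $\hat s=(I-Q)s$ satisfies $J\hat s=Js$ and $\|\hat s\|\le2\ell$. Since $\ell^2\le\epsilon$, we obtain $\|F(\hat x)\|\le C\epsilon$.

Let $v=\nabla\mathcal L(\hat x)$. We have $\Pi H\hat s=As+\Pi Hs^\perp$, so (3) and (5) give
$$\|\Pi v\|\le\beta\|s\|+\|H\|\|s^\perp\|+C\ell^{1+\nu}\le C\epsilon,\qquad\|(I-\Pi)v\|\le C\ell.$$
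With $\hat\lambda=y-(J^+)^Tv$,
$$\nabla f(\hat x)+J_F(\hat x)^T\hat\lambda=\Pi v-(J_F(\hat x)-J)^T(J^+)^Tv.$$
The norm of this vector is at most $C(\epsilon+\ell^2)\le 2C\epsilon$. ∎

### 4.2. A family of slow problems

Fix $q\in[1,2]$ and $R,\Lambda\ge1$. From now on, $c$ and $C$ denote positive constants that depend only on these three numbers. Put $\Omega=16R$, and choose $\mathcal C^\infty$ functions of one variable as follows:

- $\gamma$ is $\Omega$-periodic, and $\gamma(z)=-z^2$ on $[0,14R]$.
- $a$ is $\Omega$-periodic with $0\le a\le1$, $a=0$ on $[0,6R]$ and $a=1$ on $[8R,14R]$.
- $\varphi\ge3$, $\varphi(t)=5-t$ for $t\le1$, and $\varphi$ is affine with positive slope for $t\ge2$.
- $W=0$ on $[-1,1]$, and $W(t)\ge\max\{0,2|t|-4\}$ for all $t$.

The *first* and *second arcs of period $j$* are the intervals $j\Omega+[0,6R]$ and $j\Omega+[8R,14R]$.

Let $\kappa=2+\|a'\|_\infty+\|\gamma'\|_\infty$ and $\tau=\kappa\epsilon$, and assume $\tau\le1/(4\Omega)$. For $x=(z,u)\in\mathbb R^2$, write $r(x)=u-\gamma(z)$. The problem is
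$$f(x)=\varphi(\tau z)-a(z)r(x)+W(r(x)),\qquad F(x)=b\,r(x),\qquad x_0=(0,0).\tag{6}$$
The constant $b\ge10$ will be fixed in terms of $q,R,\Lambda$. The Lagrange multiplier vanishes on first arcs, which are slow when $\rho$ is large. It is nonzero on second arcs, which are slow when $\rho$ is small.

For an admissible sequence $x_k=(z_k,u_k)$, define
$$r_k=r(x_k),\qquad d_k=z_{k+1}-z_k,\qquad\mu_k=\frac1{b^q\rho_k},$$
$$E_k=\mu_k\mathcal P_{\rho_k}(x_k)=\mu_kf(x_k)+\frac{|r_k|^q}q,\qquad D_k=E_k-E_{k+1}.$$
Dividing by $\rho_k$ makes $E_k$ monotone even when the penalty parameter jumps.

**Lemma 3.** *Problem (6) has the following properties.*

*(i) The function $f\ge1$ is coercive, $f(x_0)=5$, $F(x_0)=0$, and $\|\nabla F\|\ge1$ on $\mathbb R^2$. For each positive order, the derivatives of $f$ and $F$ are bounded on each strip $\{|u|\le U\}$, uniformly in $\epsilon$. Moreover, $\{\mathcal P_1\le5\}\subseteq\{|r|\le1\}$.*

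*(ii) Every $\epsilon$-first-order solution has $z>1/\tau$.*

*(iii) Along an admissible sequence, $\mu_k\le E_k\le\frac12$, $|r_k|\le1$ and*
$$D_k\ge\mu_k\operatorname{dec}_k+(\mu_k-\mu_{k+1})\ge0.\tag{7}$$

*Proof.* See Appendix.

Consider an arc contained in $[0,1/\tau]$, and let $a\in\{0,1\}$ be the value of $a(\cdot)$ on it. If $z_k$ lies in this arc, then
$$E_k=\mu_k(5-\tau z_k)+g_k(r_k),\qquad\text{where }g_k(t)=\frac{|t|^q}q-a\mu_kt.\tag{8}$$
If $z_{k+1}$ also lies in the arc, the constraint residual $r_{k+1}$ exceeds its linear prediction by exactly $d_k^2$. We measure the cost of this error by
$$I_k=\int_{r_{k+1}-d_k^2}^{r_{k+1}}|g_k'(t)|\,dt.$$
A single step can avoid the cost by jumping from one side of the minimizer of $g_k$ to the other. The next lemma shows that, apart from one step, the cost must be paid.

**Lemma 4.** *There are $b_0$ and $C_0$, depending only on $q,R,\Lambda$, with the following property. Let $b\ge b_0$. Suppose that the iterates $z_{k'},\dots,z_{k''}$ of an admissible sequence lie in one arc contained in $[0,1/\tau]$, and that $z_{k''}-z_{k'}\ge4R$. Then some set $\mathcal K\subseteq\{k',\dots,k''-1\}$ satisfies*
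$$\sum_{k\in\mathcal K}|d_k|\ge1,\qquad\sum_{k\in\mathcal K}I_k\le C_0\sum_{k\in\mathcal K}\big(D_k+\mu_k\tau|d_k|+\mu_k^2d_k^2\big).\tag{9}$$

*Proof.* See Appendix.

### 4.3. The lower bound

**Theorem 2.** *Let $q\in[1,2]$ and $R,\Lambda\ge1$. There are $b\ge10$ and $c>0$, depending only on $q,R,\Lambda$, such that the following holds whenever $0<\epsilon\le1/(4\Omega\kappa)$. For every $(R,\Lambda)$-admissible sequence for problem (6) and every*
$$k<c\,\epsilon^{-(3q-1)/(2q-1)},$$
*the point $x_k$ is at distance at least $c/\epsilon$ from all $\epsilon$-first-order solutions.*

*Proof.* Put $\ell=\tau^{q/(2q-1)}$, so that $\tau\le\ell$ and $\tau^q=\ell^{2q-1}$. Let $T=\lfloor1/(2\Omega\tau)\rfloor$. Then $T\ge1/(4\Omega\tau)$ and $(T+1)\Omega\le3/(4\tau)$. By Lemma 3(ii), it suffices to show that $z_K\ge(T+1)\Omega$ implies $K\ge cT/\ell$.

For $1\le j\le T+1$, let $k_j$ be the first index with $z_k\ge j\Omega$. Consider an arc of period $j\le T$. Let $k''+1$ be the first index for which $z_k$ is to the right of the arc. Let $k'-1$ be the last earlier index for which $z_k$ is to its left. Since $|d_k|\le R$, the indices $k',k''$ satisfy the hypotheses of Lemma 4, and $k_j\le k'\le k''<k_{j+1}$.

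*Selection of periods.* The numbers $Y_j=\tau^{1-q}E_{k_j}$ are positive and nonincreasing. Hence $(1+Y_j)^{-1/3}$ is nondecreasing and lies in $(0,1]$. At least $T/2$ of its $T$ increments are at most $2/T$. For each such $j$, the mean value theorem gives $Y_j-Y_{j+1}\le\frac6T(1+Y_j)^{4/3}$.

Fix one of these periods, and write $Y=Y_j$, $E=E_{k_j}$ and $\omega=E_{k_j}-E_{k_{j+1}}$. Then
$$\omega\le24\,\Omega\,\tau^q(1+Y)^{4/3}.\tag{10}$$
For $k_j\le k\le k_{j+1}$, Lemma 3(iii) shows that $\mu_k\le E$ and that each of $E_k$ and $\mu_k$ varies by at most $\omega$.

We prove that $k_{j+1}-k_j\ge c/\ell$, which suffices. Let $Y_*\ge1$ be a constant, depending only on $q$ and $R$, that is fixed in Case 2.

**Case 1: $Y\le Y_*$.** This is the only case when $q=1$. Apply Lemma 4 to the first arc, and put $N=|\mathcal K|$. Here $g_k(t)=|t|^q/q$, so
$$I_k\ge\tfrac2q(d_k^2/2)^q\ge\tfrac14|d_k|^{2q}.$$
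Moreover, $\omega\le C\ell^{2q-1}$, $\mu_k\tau\le Y_*\ell^{2q-1}$ and $\mu_k\le Y_*\ell^{q-1}$. Young's inequality gives
$$C_0\big(\mu_k\tau|d_k|+\mu_k^2d_k^2\big)\le\tfrac18|d_k|^{2q}+C\ell^{2q}.$$
For $q=1$, the second term on the left is instead bounded by choosing $b$ so that $C_0b^{-2}\le1/16$. From (9) and Hölder's inequality,
$$N^{1-2q}\le\sum_{k\in\mathcal K}|d_k|^{2q}\le C\big(\ell^{2q-1}+N\ell^{2q}\big).$$
Thus $1\le C\big((N\ell)^{2q-1}+(N\ell)^{2q}\big)$, and $N\ge c/\ell$.

**Case 2: $Y>Y_*$.** Here $q>1$. Put $\delta=E^{1/(q-1)}\le1$. Then $\delta^q=\delta E$ and $\delta=\tau Y^{1/(q-1)}\ge\tau Y$. By (10),
$$\omega\le72\,\Omega\,\tau Y^{1/3}E\le72\,\Omega\,Y^{-2/3}\delta^q,\qquad\tau E\le Y^{-1}\delta^q.\tag{11}$$
Apply Lemma 4 to the second arc, put $N=|\mathcal K|$, and let $k\in\mathcal K$. The function $g_k$ has minimizer $r_k^*=\mu_k^{1/(q-1)}\in[0,\delta]$ and minimum $-(1-\frac1q)\mu_k^{q/(q-1)}$. We first show that $r_{k+1}$ is far from $r_k^*$.

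By (8) and $|r_{k+1}|\le1$,
$$g_k(r_{k+1})\ge E_{k+1}-\mu_{k+1}(5-\tau z_{k+1})-\omega.$$
Some index $i\in[k_j,k_{j+1}]$ has $z_i$ in the first arc of the period, and there $E_i\ge\mu_i(5-\tau z_i)$. Comparing the index $k+1$ with $i$ gives the first of the two bounds
$$g_k(r_{k+1})\ge-7\omega-\Omega\tau E,\qquad g_k(r_{k+1})\ge E-2\omega-5\mu_k.$$
The second follows from $E_{k+1}\ge E-\omega$ and $\mu_{k+1}\le\mu_k$. Use the first bound if $\mu_k\ge E/10$ and the second otherwise. With $c_q=(1-\frac1q)10^{-q/(q-1)}$, we obtain
$$g_k(r_{k+1})-\min g_k\ge c_q\delta^q-7\omega-\Omega\tau E\ge\tfrac12c_q\delta^q.$$
By (11), the last inequality holds once $Y_*$ is large enough, and we fix $Y_*$ accordingly.

On $[r_k^*-\delta,r_k^*+\delta]\subseteq[-\delta,2\delta]$ we have $|g_k'|\le2E$. Therefore
$$\varrho:=|r_{k+1}-r_k^*|\ge c_q\delta/4.$$
On the same interval, $g_k''\ge(q-1)(2\delta)^{q-2}$ away from zero. As $g_k'$ is increasing, it follows that $|g_k'(t)|\ge c_1E$ whenever $|t-r_k^*|\ge\varrho/4$, where $c_1>0$ depends only on $q$.

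Any interval with endpoint $r_{k+1}$ has at least $3/5$ of its length in the set $\{|t-r_k^*|\ge\varrho/4\}$. Indeed, it covers a length $3\varrho/4$ of this set before entering the complement, and the complement has length $\varrho/2$. Consequently,
$$I_k\ge\tfrac35c_1Ed_k^2.$$

Insert this bound in (9), using $\mu_k\le E$ and $\mu_k^2\le b^{-q}E$. Choose $b$ so that $C_0b^{-q}\le c_1/5$. Dividing by $E$ and applying (11) and Young's inequality, we get
$$\frac1N\le\sum_{k\in\mathcal K}d_k^2\le C\big(\tau Y^{1/3}+N\tau^2\big).$$
Since $Y\le\tau^{1-q}$ and $2q-1\le3$, we have $\tau Y^{1/3}\le\tau^{1-(q-1)/3}\le\ell$. Hence $1\le C\big(N\ell+(N\ell)^2\big)$, and again $N\ge c/\ell$.

Summing over the selected periods gives $K\ge cT/\ell\ge c\,\tau^{-1-q/(2q-1)}$. ∎

By Lemma 3(i), the problems (6) satisfy Assumption 1 with $\nu=1$ and a constant $M$ independent of $\epsilon$. Running Algorithm 1 with tolerance $\epsilon/C$, we obtain the exact order.

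**Corollary 1.** *Fix $q\in(1,2]$, $R\ge1$, $\Lambda\ge2$, $m\ge1$, and a sufficiently large $M$. Consider the problems with at most $m$ constraints and a feasible $x_0$ that satisfy Assumption 1 with $\nu=1$ on $\mathcal S=\{\mathcal P_1\le f(x_0)\}$. The optimal worst-case number of $(R,\Lambda)$-admissible iterations needed to come within distance one of an $\epsilon$-first-order solution is*
$$\Theta\big(\epsilon^{-(3q-1)/(2q-1)}\big)\qquad\text{as }\epsilon\to0.$$

**Remark 1.** Theorem 2 covers the models in Lemma 1(a) built from the exact Hessian $\nabla^2\mathcal L(x_k)$ of Section 3, with steps of length at most $R$. For problem (6), this Hessian does not depend on $b$, and on $\{|r|\le1\}$ it is bounded in terms of $R$ alone. One can therefore choose $\Lambda$ first and $b$ afterwards.

**Remark 2.** The hard problems are $\mathcal C^\infty$, while the matching method needs only $\frac{q-1}q$-Hölder Hessians. Smoothness beyond this threshold does not improve the order of admissible methods. The corrected method does exploit it, and gains the factor $\epsilon^{-1/(4q-2)}$.

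**Remark 3.** Theorem 2 concerns a class of methods and is not an oracle lower bound. It does not cover acceptance tests that violate (2), nonmonotone or filter methods, augmented Lagrangian merit functions, decreasing penalty parameters, or unbounded steps. The hard problem depends on $\epsilon$, and its solutions lie at distance of order at least $1/\epsilon$ from $x_0$. Theorem 1 counts exactly solved subproblems. The constants in both theorems depend on $q$.

## 5. Conclusions

Under uniform LICQ and a nearly feasible start, the exponent $2+(q-1)/q$ of the linearized $\ell_q$ penalty method can be lowered in stages. Backtracking gives $2$. With sufficiently smooth data, a suitable metric gives $(3q-1)/(2q-1)$, and no admissible choice of steps or penalty parameters does better. Among $q\in[1,2]$, the quadratic penalty is then the best choice, with exponent $5/3$. Reaching $3/2$ requires leaving the admissible class, and a single second-order correction per trial step is enough.

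## Appendix

**Proof of Lemma 1.** We drop the index $k$.

In case (b), convexity gives $\chi'(0^+)\le\chi(\theta)\le0$ on $[0,1]$, which proves the claim.

In case (a), the optimality condition is
$$\nabla f(x)+J^T\lambda+\tilde Bs=0,\qquad\lambda\in\partial h_\rho(F(x)+Js),\qquad\tilde B=B+\sigma I,\quad\sigma\ge\varsigma\|s\|.$$
Put $p=\langle\tilde Bs,s\rangle$ and $\operatorname{pred}=\mathcal M(0)-\mathcal M(s)\ge0$. Then $-p\in\partial\chi(1)$, so $p\le-\chi(1)$. Hence
$$\operatorname{pred}\ge-\chi(1)-p/2\ge-\chi(1)/2.$$
If $p\ge-\zeta$ for some $\zeta\ge0$, convexity yields, for $\theta\in[0,1]$,
$$-2\operatorname{pred}-\zeta\le\chi(1)+(1-\theta)p\le\chi(\theta)\le\theta\chi(1)\le\zeta.$$
When $B\succeq0$ we can take $\zeta=0$.

For general $B$, the inequality $\mathcal M(s^\perp+s^\parallel)\le\mathcal M(s^\perp-s^\parallel)$ gives $\langle\nabla f(x)+Bs^\perp,s^\parallel\rangle\le0$. Multiplying the optimality condition by $s^\parallel$ then shows that $\langle\tilde Bs^\parallel,s^\parallel\rangle\ge0$. Thus
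$$p\ge\langle Bs^\perp,s+s^\parallel\rangle\ge-2\|B\|\|s\|\|s^\perp\|.$$
Since $\operatorname{pred}\le\operatorname{dec}/\eta$, inequality (2) follows. ∎

**Proof of Lemma 2.** Let $s=s(\beta)$, $x^+=x+s+w$ and $e=F(x^+)-F(x)-Js$. For small $\epsilon$ we have $\|w\|\le C\|s\|^2\le\|s\|$.

In the basic version, $\|e\|\le C\|s\|^2$. In the corrected version, $e=F(x+s+w)-F(x+s)-Jw$, so $\|e\|\le C\|s\|^3$. Write $\|e\|\le C\|s\|^j$, with $j=2$ or $j=3$ respectively.

Since $\Pi w=0$, estimate (3) gives
$$\begin{aligned}f(x^+)-f(x)-\langle\nabla f(x),s\rangle+\langle y,e\rangle&=\mathcal L(x^+)-\mathcal L(x)-\langle\Pi\nabla f(x),s+w\rangle\\&\le\tfrac12\langle Hs,s\rangle+C\|s\|^{2+\nu}.\end{aligned}$$
As in [1], the map $t\mapsto\operatorname{sign}(t)|t|^{q-1}$ is $(q-1)$-Hölder, and therefore
$$h_\rho(F(x^+))\le h_\rho(F(x)+Js)+\langle\lambda,e\rangle+C\rho\|e\|^q.$$
Adding the two inequalities and using (5), we find
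$$\mathcal P_\rho(x^+)-\bar{\mathcal P}_\rho(x+s;x)\le\tfrac12\langle Hs,s\rangle+C\big(\|s\|^{2+\nu}+(\beta+\alpha)\|s^\perp\|\|s\|^2+\rho\|s\|^{jq}\big).$$
By the definition of $B_\beta$ and Young's inequality,
$$\tfrac12\langle Hs,s\rangle\le\tfrac12\langle As,s\rangle+\|H\|\|s^\perp\|\|s\|\le\tfrac12\langle B_\beta s,s\rangle-\tfrac\beta4\|s\|^2-\tfrac\alpha4\|s^\perp\|^2.$$
Also $C\alpha\|s^\perp\|\|s\|^2\le\frac\alpha4\|s^\perp\|^2+C^2\alpha\|s\|^4$. For $\|s\|\le\ell$, these estimates give
$$\mathcal P_\rho(x^+)-\mathcal M_\beta(s)\le\|s\|^2\Big[-\frac\beta4+C\Big(\beta\ell+\ell^\nu+\frac{\ell^2}\beta+\rho\ell^{jq-2}\Big)\Big].$$

Now $\ell^2/\beta\le\ell^{2-\nu}\le\ell^\nu$ and $\rho=\ell^{-(1+\nu)(q-1)}$. For $j=2$,
$$\rho\ell^{2q-2}=\ell^{(q-1)(1-\nu)}\le\ell^\nu,$$
because $\nu\le(q-1)/q$. For $j=3$, we have $\rho\ell^{3q-2}\le\ell^q\le\ell^\nu$. The bracket is thus at most $-\beta/4+C\beta\ell+3C\underline\beta$. It is nonpositive when $\ell\le1/(8C)$ and $\beta\ge24C\underline\beta$. ∎

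**Proof of Lemma 3.** (i) We have $-ar+W(r)\ge\max\{-|r|,|r|-4\}\ge-2$. This gives $f\ge1$ and, as $\gamma$ is bounded, coercivity. Next, $\partial_uF=b$. The derivative bounds follow from the periodicity of $\gamma$ and $a$ and the form of $\varphi$. If $\mathcal P_1\le5$, then $|r|^q\le4q/b^q<1$.

(ii) Suppose that $z\le1/\tau$ and $|F(x)|\le\epsilon$. The vector $v=(1,\gamma'(z))$ is orthogonal to $\nabla F(x)$. For every $\lambda$,
$$|\langle\nabla f(x)+\lambda\nabla F(x),v\rangle|=|\tau+a'(z)r(x)|\ge\epsilon(2+\|\gamma'\|_\infty)>\epsilon\|v\|.$$

(iii) We have $D_k=\mu_k\operatorname{dec}_k+(\mu_k-\mu_{k+1})f(x_{k+1})$ and $f\ge1$, which gives (7). Hence $\mu_k\le E_k\le E_0=5\mu_0\le\frac12$, and $|r_k|^q\le qE_k\le1$. ∎

**Proof of Lemma 4.** For $k'\le k<k''$, let $t_k=r_k+\langle\nabla r(x_k),s_k\rangle$. Since $\gamma''=-2$ on the arc, $r_{k+1}=t_k+d_k^2$. Since $a(\cdot)$ is constant on the arc and $W=W'=0$ on $[-1,1]$,
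$$\mu_k\chi_k(\theta)=-\theta\mu_k\tau d_k+g_k\big(r_k+\theta(t_k-r_k)\big)-g_k(r_k).\tag{12}$$
Let $r_k^*\in[0,1]$ be the minimizer of $g_k$. The constants in this proof do not depend on $b$.

*Step 1: the predicted move.* Put $v_k=|t_k-r_k|$ and $V_k=\big|\int_{r_k}^{t_k}|g_k'(t)|\,dt\big|$. From $\nabla r=(-\gamma',1)$ we get
$$\|s_k^\perp\|\le v_k\le\kappa R,\qquad\|s_k\|\le\kappa|d_k|+v_k.$$
The total variation of the convex function $\chi_k$ on $[0,1]$ is at most $3\max|\chi_k|$. Hence (12), (2) and (7) give
$$V_k\le3\Lambda D_k+\mu_k\tau|d_k|+3\Lambda\mu_k(\kappa|d_k|+v_k)v_k.$$

We also have $V_k\ge cv_k^2$. For $q>1$ this follows from $|g_k'(t)|\ge c|t-r_k^*|$ on $\{|t|\le1+\kappa R\}$. For $q=1$ it follows from $|g_k'|\ge\frac12$ almost everywhere and $v_k\le\kappa R$.

Since $\mu_k\le b^{-q}$, Young's inequality shows that, for $b\ge b_0$, the last term in the bound for $V_k$ is at most $\frac12V_k+C\mu_k^2d_k^2$. Therefore
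$$V_k\le C\xi_k,\qquad\text{where }\xi_k=D_k+\mu_k\tau|d_k|+\mu_k^2d_k^2.$$

*Step 2: signed heights.* Define
$$\Gamma_k(t)=\int_{r_k^*}^t|g_k'(t')|\,dt',\qquad G_k=\Gamma_k(r_k),$$
so that $|G_k|=g_k(r_k)-\min g_k$.

By (7), $|g_k'-g_{k+1}'|\le D_k$. In particular, $|g_{k+1}'|\le D_k$ between $r_{k+1}^*$ and $r_k^*$. Hence $|\Gamma_{k+1}-\Gamma_k|\le3D_k$ on $[-1,1]$. It follows that
$$I_k=\Gamma_k(r_{k+1})-\Gamma_k(t_k)\le G_{k+1}-G_k+3D_k+V_k\le G_{k+1}-G_k+C\xi_k.\tag{13}$$
By (8), $|G_k|=E_k-\mu_k(5-\tau z_k)-\min g_k$. Since $|\min g_k-\min g_{k+1}|\le D_k$, we also have
$$\big||G_{k+1}|-|G_k|\big|\le7D_k+\mu_k\tau|d_k|\le7\xi_k.\tag{14}$$

*Step 3: summation.* Let $k'\le i\le i'\le k''$, and suppose that $G_i\ge0$ or $G_{i'}\le0$. Then $G_{i'}-G_i\le\big||G_{i'}|-|G_i|\big|$. Summing (13) and (14) gives
$$\sum_{k=i}^{i'-1}I_k\le C_0\sum_{k=i}^{i'-1}\xi_k.\tag{15}$$
If $G_{k'}\ge0$ or $G_{k''}\le0$, take $\mathcal K=\{k',\dots,k''-1\}$.

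Otherwise there is an index $k^*\in[k',k'')$ with $G_{k^*}\le0\le G_{k^*+1}$. Remove $k^*$ from $\mathcal K$, and apply (15) to the pairs $(k',k^*)$ and $(k^*+1,k'')$.

In both cases at most one step is removed, so $\sum_{k\in\mathcal K}|d_k|\ge4R-R\ge1$. ∎
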